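\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\e{\varepsilon}
\def\cA{\mathcal A}\def\cJ{\mathcal J}\def\cL{\mathcal L}\def\cM{\mathcal M}
\def\cN{\mathcal N}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\dist{\operatorname{dist}}

\title{The Optimal Convergence Exponent for Controlled Parabolic
McKean--Vlasov SPDEs with Moment Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the optimal control of a McKean--Vlasov stochastic evolution
equation is the limit of centrally controlled systems of $N$ particles, and at
what rate. The control set is any separable metric space, the diffusion may be
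degenerate and controlled, and no convexity is assumed. The coefficients are
bounded, Lipschitz in the state and the law, and continuous in the control, and
the initial law has all moments. We show that the values converge for all such
data if and only if the semigroup $S$ is compact. If the law enters through a
smooth Hilbert-space-valued moment and $\|S(t)\|_{HS}^2\le\Lambda t^{-\alpha}$
with $\alpha\ge1$, the error is $O(N^{-1/(1+\alpha)+\e})$ for every $\e>0$. For
the Dirichlet Laplacian on a bounded domain of $\R^d$ the exponent is
$\min\{1/2,\,2/(d+2)\}$, and we prove that it is optimal in this class of data
for every $d$.
\end{abstract}

\noindent{\bf Mathematics Subject Classification}. 93E20, 60H15, 49N80

\smallskip
\noindent{\bf Key Words:} McKean--Vlasov equation, Stochastic optimal control,
Mean-field limit, Rate of convergence, Stochastic evolution equation

\section{Introduction}

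Let $A$ generate a $C_0$-semigroup $S$ on a separable real Hilbert space $H$, and
let $W$ be a cylindrical Wiener process. We study the controlled equation
\begin{equation}\label{mkv}
dX_t=AX_t\,dt+a(t,X_t,\cL(X_t),u_t)\,dt+b(t,X_t,\cL(X_t),u_t)\,dW_t,
\qquad X_0=\xi\sim\mu_0,
\end{equation}
where $\cL(X_t)$ is the law of $X_t$ and $u$ takes values in a separable metric
space $U$. The cost is
\[
\cJ(u)=\E\Big(\int_0^Tf(t,X_t,\cL(X_t),u_t)\,dt+h(X_T,\cL(X_T))\Big).
\]
{\bf Problem (S).} Determine $V=\inf_u\cJ(u)$.

\smallskip
Chen and Stannat \cite{CS} derive a maximum principle for this problem with a
nonconvex control set, a controlled diffusion and a general filtration. The
problem is meant to describe a large population
\begin{equation}\label{part}
dX^i_t=AX^i_t\,dt+a(t,X^i_t,\mu^N_t,u^i_t)\,dt+b(t,X^i_t,\mu^N_t,u^i_t)\,dW^i_t,
\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},
\end{equation}
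with independent noises and independent initial states $\xi^i\sim\mu_0$. A planner
who observes everything chooses all the $u^i$, and the realized cost is
\[
\cJ^N=\frac1N\sum_{i=1}^N\Big(\int_0^Tf(t,X^i_t,\mu^N_t,u^i_t)\,dt+h(X^i_T,\mu^N_T)\Big).
\]
{\bf Problem (S$_N$).} Determine $V^N=\inf\E\,\cJ^N$.

\smallskip
Our aim is to decide when $V^N\to V$, and how fast. The difficulty is that the
planner can tailor the mean field to the sample, whereas the mean field in Problem
(S) is deterministic.

In finite dimensions, convergence was proved in \cite{La,DPT} and a first
algebraic rate for a general class of nonconvex diffusion models in \cite{CDJS}.
Daudin, Delarue and Jackson \cite{DDJ} obtained the rate $N^{-1/2}$ for smooth data
and constant nondegenerate noise. Dimension-dependent rates for degenerate noise
are in \cite{CDJM}. Munoz \cite{Mu} found the optimal rate for
Wasserstein-Lipschitz costs, by shadowing each realization of the particle system
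with a mean-field flow. Theorem \ref{T1} below is also a shadowing statement, with
a different proof.

For controlled SPDEs, Criens \cite{Cr1,Cr2} proved convergence by compactness
methods, and de Feo, Gozzi, \'Swi\k{e}ch and Wessels \cite{FGSW} treated purely
common noise by viscosity methods. Quantitative propagation of chaos without
control is studied in \cite{HLY}. We know of no earlier polynomial rate for
nonconvex problems of the generality of \eqref{mkv} in infinite dimensions.

We prove three results for bounded Lipschitz data.
\begin{itemize}
\item Suppose that the law enters through $\int\phi\,d\mu$, where $\phi$ is a smooth
map into a Hilbert space, and that $\|S(t)\|_{HS}^2\le\Lambda t^{-\alpha}$ with
$\alpha\ge1$. Then $|V-V^N|\le C_\e N^{-1/(1+\alpha)+\e}$.
\item For the heat equation in $d$ space dimensions, the resulting exponent is $1/2$
if $d\le2$ and $2/(d+2)$ if $d>2$. It cannot be improved in this class. In
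particular the central limit rate fails for $d=3$, although particles that use
independent copies of one control always achieve it.
\item Convergence holds for all data exactly when $S(t)$ is compact for $t>0$. For
any other semigroup there are data satisfying the smoothness assumption of
\cite{CS} for which $V-V^N$ stays above a positive constant.
\end{itemize}

There are three obstacles. First, the Wasserstein distance of empirical measures on
$H$ need not decay at any polynomial rate. We describe the mean field instead by
sampling the integrand of the mild It\^o formula \cite{DJR}. This is Maurey's
empirical method \cite{Pi}, in a multilevel form as in \cite{Gi}. The resulting
approximations are adapted, so they can be inserted into the stochastic integrals.

Second, a union bound at a single scale loses a power of $N$, so we use Dudley's
chaining \cite{Du}. The martingales to be chained come from nonsmooth value
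functions, and in general they depend only H\"older continuously on the parameters.
An energy estimate of the kind used for reflected backward equations \cite{EK}
bounds the excess by the regret of the control. We show that this regret is small
along the relevant chain.

The third obstacle concerns optimality. At amplitude $\gamma$, the mean of a
controlled heat equation can carry about $\gamma^{-d/2}$ bits in each of
$\gamma^{-1}$ time slots. This suggests the exponent $2/(d+2)$. However, the costs
are Markovian and dissipation leaves a particle little memory, so it is not clear
that the time slots can be combined. We combine them by nested error-correcting
codes. The idea of using such codes to read one bit from a stream with little memory
is taken from Gupta, Guruswami and Singhal \cite{GGS}.

Section 2 contains the assumptions and the main results. Section 3 constructs finite
approximations of the mean field and of the dual variables, and Section 4 studies
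the problem with a frozen mean field. Sections 5, 6 and 7 prove the three theorems.
Section 8 gives an example.

\section{Mathematical setting and main results}

\subsection{Mathematical Setting}

The noise lives on a separable Hilbert space $\tilde H\ne\{0\}$ with orthonormal
basis $(\tilde e_n)$, and $\cL_2^0$ is the space of Hilbert--Schmidt operators from
$\tilde H$ to $H$. A control for Problem (S) consists of a filtered probability
space satisfying the usual conditions, a cylindrical Wiener process $W$ for its
filtration, an $\mathcal F_0$-measurable $\xi\sim\mu_0$, and a progressively
measurable $U$-valued process $u$. Controls for Problem (S$_N$) are defined in the
same way, with $(W^1,\dots,W^N)$ cylindrical on $\tilde H^N$ and i.i.d.\ initial
states. Thus the infima are taken over all filtered spaces. Solutions are mild
solutions.

\medskip\noindent
{\bf (A1)} The maps $a,b,f,h$, with values in $H,\cL_2^0,\R,\R$, are Borel, bounded
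and continuous in $u$. They are Lipschitz in $(x,\mu)\in H\times\mathcal P_2(H)$ for
the Wasserstein distance $\mathcal W_1$, uniformly in $(t,u)$. The law $\mu_0$ has
moments of all orders.

\medskip\noindent
{\bf (A2)} Assumption (A1) holds, and the coefficients depend on $\mu$ only through
$z=\int\phi\,d\mu$. Here $\phi\in C^2(H;E)$, $E$ is a separable Hilbert space,
$D\phi$ and $D^2\phi$ are bounded, and $D^2\phi$ is Lipschitz. The coefficients, now
written $a(t,x,z,u)$ and so on, are defined for all $z\in E$. They are Borel,
continuous in $u$, bounded, and uniformly Lipschitz in $(x,z)$. All these bounds and
Lipschitz constants are at most $K$.

\medskip\noindent
{\bf (A3)} There are $\alpha\ge1$ and $\Lambda>0$ with
$\|S(t)\|^2_{HS}\le\Lambda t^{-\alpha}$ for $0<t\le T$.

\medskip
Under (A2), put $\varrho=dt+\delta_T$ on $[0,T]$ and $\cZ=L^2(\varrho;E)$, with norm
$\|\cdot\|$. The mean fields of \eqref{mkv} and \eqref{part} are
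$z^u_t=\E\phi(X_t)$ and $z^N_t=\int\phi\,d\mu^N_t$. The outcomes attainable in
Problem (S) form the subset
\[
\cA=\{(\cJ(u),z^u):u\text{ is a control}\}
\]
of the Hilbert space $\R\times\cZ$.

\subsection{Main Results}

\begin{theorem}\label{T1}
Assume {\rm(A2)} and {\rm(A3)}, and let $\e>0$. There is a constant $C$ such that,
for every $N$ and every control of Problem {\rm(S$_N$)},
\begin{equation}\label{shadow}
\P\Big(\dist\big((\cJ^N,z^N),\cA\big)>CN^{-\frac1{1+\alpha}+\e}\Big)\le\frac CN .
\end{equation}
Moreover,
\begin{equation}\label{rate}
-CN^{-\frac12}\le V-V^N\le CN^{-\frac1{1+\alpha}+\e}.
\end{equation}
The constant depends only on $\e,T,K,\alpha,\Lambda$, $\sup_{t\le T}\|S(t)\|$ and the
moments of $\mu_0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $H$ have an orthonormal basis with $Ae_n=-\nu_ne_n$, where
$c_1n^{2/d}\le\nu_n\le c_2n^{2/d}$ for some $d,c_1,c_2>0$. Put
$\beta_d=\min\{\frac12,\frac2{d+2}\}$ and let $\e>0$.
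\begin{itemize}
\item[\rm(i)] For all data satisfying {\rm(A2)}, $|V-V^N|\le CN^{-\beta_d+\e}$.
\item[\rm(ii)] There are data satisfying {\rm(A2)} and not depending on $N$, with
$b=0$, $\phi(x)=x$ and $U$ the unit ball of $H$, such that
$V-V^N\ge N^{-\beta_d-\e}$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
\begin{itemize}
\item[\rm(i)] If $S(t)$ is compact for every $t>0$, then $V^N\to V$ for all data
satisfying {\rm(A1)}.
\item[\rm(ii)] Otherwise there are data satisfying {\rm(A2)} with $V=0$ and
$\sup_NV^N<0$. One can take $a,b$ independent of $(x,\mu)$, $f=0$, $\phi(x)=x$, and
$h(x,z)$ with bounded derivatives of all orders.
\end{itemize}
\end{theorem}

\begin{remark}\rm
Theorem \ref{T3}(i) is close to the results of \cite{Cr2}, but it needs no
compactness of $U$ and has a different proof. We do not know whether the factor
$N^\e$ in Theorem \ref{T1} can be removed. Theorem \ref{T2}(ii) concerns the class
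(A2); smoother coefficients may converge faster.
\end{remark}

\section{Finite Approximations}

In Sections 3--5 we assume (A2) and (A3), rescale time so that $T=1$, take $N$
large, and fix a control of Problem (S$_N$). Generic constants $C$ depend only on
the quantities listed in Theorem \ref{T1} and on an exponent $p>2$. We write
$x\lesssim y$ for $x\le C(\log N)^Cy$, and $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$. Put $\tau_j=2^{-j}$ and $I_j=(\tau_j,\tau_{j-1}]$. Only indices with
$\tau_j\ge N^{-1/2}$ are used.

\subsection{Basic estimates}

For a progressively measurable $E$-valued process $m$, let $X^m$ solve
\begin{equation}\label{frozen}
dX_t=AX_t\,dt+a(t,X_t,m_t,u_t)\,dt+b(t,X_t,m_t,u_t)\,dW_t,\qquad X_0=\xi .
\end{equation}
We write $X^{i,m}$ when $(\xi,W,u)=(\xi^i,W^i,u^i)$, so that $X^i=X^{i,z^N}$. The
maximal inequality for stochastic convolutions \cite[Chapter 7]{DZ} and Gronwall's
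inequality give
\begin{equation}\label{stab}
\E\sup_t|X^m_t|^p\le C,\qquad
\E\sup_t|X^m_t-X^{m'}_t|^p\le C\,\E\int_0^1|m_t-m'_t|^p\,dt .
\end{equation}
If $m=m'$ up to a stopping time, then $X^m=X^{m'}$ up to that time. If $m,m'$ are
deterministic and the two solutions start at time $t$ from $x,x'$, then
\begin{equation}\label{stab2}
\sup_{s\ge t}\|X^m_s-X^{m'}_s\|_2\le C(|x-x'|+\|m-m'\|).
\end{equation}

For $y=(x,v,w)\in H^3$ and $B\in\cL_2^0$ define
\begin{align*}
g(r,y)&=D\phi(S(r)x)S(r)v+\tfrac12D^2\phi(S(r)x)[S(r)w,S(r)w],\\
G(r,x,v,B)&=D\phi(S(r)x)S(r)v+\tfrac12\sum_nD^2\phi(S(r)x)[S(r)B\tilde e_n,S(r)B\tilde e_n].
\end{align*}
For $|v|,|w|,|B|\le K$, these maps are bounded and Lipschitz in the variables other
than $r$, uniformly in $r\in[0,1]$. Divide $[0,1)$ into consecutive intervals of
lengths $|B\tilde e_n|^2/|B|^2$. On the $n$th one put
$w(B,\upsilon)=|B|\,B\tilde e_n/|B\tilde e_n|$, and put $w(0,\cdot)=0$. Then
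\begin{equation}\label{avg}
G(r,x,v,B)=\int_0^1g\big(r,(x,v,w(B,\upsilon))\big)\,d\upsilon .
\end{equation}

Let $X$ solve \eqref{frozen}, with drift $a_s$ and diffusion $b_s$. It\^o's formula
for the semimartingale $s\mapsto S(t-s)X_s$ gives
\begin{equation}\label{ito}
\phi(X_t)=\phi(S(t)\xi)+\int_0^tG(t-s,X_s,a_s,b_s)\,ds
+\int_0^tD\phi(S(t-s)X_s)S(t-s)b_s\,dW_s .
\end{equation}
Let $\pi$ be the projection of $H$ onto the ball of radius $N$, so that
$|x-\pi x|\le|x|^2/N$. With $a^i,b^i$ the drift and diffusion of $X^i$, put
\[
z^0_t=\E\phi(S(t)\xi),\qquad
\bar G_t=\frac1N\sum_i\int_0^tG(t-s,\pi X^i_s,a^i_s,b^i_s)\,ds .
\]
Average \eqref{ito} over the particles. Since the $\xi^i$ and the $W^i$ are
independent, the Burkholder--Davis--Gundy inequality in $E$ yields
\begin{equation}\label{comp}
\sup_t\|z^N_t-z^0_t-\bar G_t\|_p\le CN^{-1/2}.
\end{equation}

\begin{lemma}\label{net}
For each $l\ge1$ there is a Borel map $q_l$ from
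$\{(x,v,w):|x|\le N,\ |v|,|w|\le K\}$ onto a finite subset $\cY_l$ of this set such
that
\[
\log|\cY_l|\lesssim\tau_l^{-\alpha},\qquad
|g(r,y)-g(r,q_ly)|\le C/N\quad\text{for }r\in I_l .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2N^2\rceil$. By (A3), $S(\tau_l/k)=F+R$ with $\|R\|\le\frac12$ and
$\operatorname{rank}F\le4\Lambda(k/\tau_l)^\alpha$. Hence
\[
S(\tau_l)-R^k=\sum_{i=0}^{k-1}(F+R)^iFR^{k-1-i}
\]
has rank $n\lesssim\tau_l^{-\alpha}$. If $P$ is the orthogonal projection onto the
complement of its kernel, then $\|S(\tau_l)(I-P)\|\le N^{-2}$. For $|x|\le N$, obtain
$qx$ by rounding the $n$ orthonormal coordinates of $Px$ towards zero, to multiples
of $1/(N\sqrt n)$. Then $|qx|\le|x|$, the map $q$ takes at most
$(2N^2\sqrt n+1)^n$ values, and $|S(r)(x-qx)|\le C/N$ for $\tau_l\le r\le1$. Apply
$q$ to each component of $y$.
\end{proof}

\subsection{Adapted approximation of the mean field}

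\begin{proposition}\label{primal}
For each $j\ge0$ there are a deterministic finite set $\cM_j\subset\cZ$ and a
progressively measurable process $m^j$ with paths in $\cM_j$ such that $m^0=z^0$ and
\[
\log|\cM_j|\lesssim\tau_j^{-1-\alpha},\qquad
\E\int|m^j_t-z^N_t|^p\,\varrho(dt)\lesssim\tau_j^p .
\]
For $m\in\cM_j$ we have $X^{i,m^j}=X^{i,m}$ a.s.\ on the event $\{m^j=m\}$.
\end{proposition}

\begin{proof}
For $1\le l\le j$ put $k_l=\tau_l/\tau_j^2$. For $n\le k_l$, draw
$(\iota_{ln},s_{ln},\upsilon_{ln})$ uniformly from $\{1,\dots,N\}\times[0,1)^2$,
independently of each other and of the particle system. To a draw
$(\iota,s,\upsilon)$ of level $l$ attach the label
$y_{ln}=q_l(\pi X^\iota_s,a^\iota_s,w(b^\iota_s,\upsilon))$, and set
\[
m^j_t=z^0_t+\sum_{l=1}^j\frac1{k_l}\sum_{n=1}^{k_l}
\mathbf 1_{I_l}(t-s_{ln})\,g(t-s_{ln},y_{ln}).
\]

Fix $t$ and condition on the particle system. The $l$th term is an average of $k_l$
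bounded i.i.d.\ vectors, each nonzero with probability at most $\tau_l$. Since
$k_l\tau_l\ge1$, Rosenthal's inequality in Hilbert space \cite{Pin} bounds its $L^p$
deviation from its mean by
\[
Ck_l^{-1}\big((k_l\tau_l)^{1/2}+(k_l\tau_l)^{1/p}\big)\le C\tau_j .
\]
By \eqref{avg} and Lemma \ref{net}, this mean is within $C/N$ of the part of
$\bar G_t$ in which $t-s\in I_l$. The part in which $t-s\le\tau_j$ has norm at most
$C\tau_j$. With \eqref{comp}, the error estimate follows on average over the draws.
Fix draws for which it holds.

Now only the labels are random. Let $\cM_j$ be the set of paths produced by all
possible labels. Since $\alpha\ge1$,
\[
\log|\cM_j|\le\sum_{l\le j}k_l\log|\cY_l|
\lesssim\tau_j^{-2}\sum_{l\le j}\tau_l^{1-\alpha}\lesssim\tau_j^{-1-\alpha}.
\]
The label $y_{ln}$ is $\mathcal F_{s_{ln}}$-measurable and affects only times
$t>s_{ln}$, so $m^j$ is progressively measurable. Let deterministic labels
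$\bar y_{ln}$ produce the path $m$. Then $m^j=m$ up to the stopping time
$1\wedge\min\{s_{ln}:y_{ln}\ne\bar y_{ln}\}$, which equals $1$ when all labels agree.
This proves the last assertion.
\end{proof}

\subsection{Approximation of the dual variables}

For $\lambda\in\cZ$ define
\[
\Gamma^\lambda(s,x,v,B)=\int_{(s,1]}\langle\lambda_t,G(t-s,\pi x,v,B)\rangle\,\varrho(dt),
\qquad
\|\lambda\|_*=\int_0^1\sup_{x\in H,\ |v|,|B|\le K}|\Gamma^\lambda(s,x,v,B)|\,ds .
\]
On the set in the supremum, $\Gamma^\lambda(s,\cdot)$ is bounded and Lipschitz, with
constants $C\|\lambda\|$.

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann
\cite[Section 3.3]{LT}. Let $\mathfrak n$ be a seminorm on a Euclidean space with
standard Gaussian vector $\zeta$. Then a subset of the Euclidean unit ball whose
mutual $\mathfrak n$-distances exceed $\gamma$ has at most
$2\exp\big(c\gamma^{-2}(\E\,\mathfrak n(\zeta))^2\big)$ points, where $c$ is
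universal.

\begin{proposition}\label{dual}
For $j\ge1$, the unit ball of $\cZ$ contains a $C\tau_j$-net $\cN_j$ for
$\|\cdot\|_*$ with $\log|\cN_j|\lesssim\tau_j^{-1-\alpha}$.
\end{proposition}

\begin{proof}
Let $g_{l,s,y}\in\cZ$ be the path $t\mapsto\mathbf 1_{I_l}(t-s)g(t-s,y)$, and put
\[
\mathfrak n(\lambda)=\sum_{l=1}^j\int_0^1\max_{y\in\cY_l}|\langle\lambda,g_{l,s,y}\rangle_\cZ|\,ds .
\]
By Fubini's theorem, the lags $t-s\le\tau_j$ contribute at most $C\tau_j\|\lambda\|$
to $\|\lambda\|_*$. So \eqref{avg} and Lemma \ref{net} give
$\|\lambda\|_*\le\mathfrak n(\lambda)+C\tau_j\|\lambda\|$.

We have $\|g_{l,s,y}\|^2\le C\varrho(s+I_l)$ and
$\int_0^1\varrho(s+I_l)\,ds\le2\tau_l$. Hence, for a standard Gaussian vector $\zeta$
in any finite-dimensional subspace of $\cZ$,
\[
\E\,\mathfrak n(\zeta)\le C\sum_{l\le j}\big(\tau_l\log(2|\cY_l|)\big)^{1/2}
\lesssim\tau_j^{(1-\alpha)/2}.
\]
Consider a finite subset of the unit ball that is $\tau_j$-separated for
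$\mathfrak n$. The dual Sudakov inequality in its span shows that the logarithm of
its cardinality is $\lesssim\tau_j^{-1-\alpha}$. A largest such subset is the
required net.
\end{proof}

\section{The Problem with a Frozen Mean Field}

\subsection{Attainable outcomes}

For deterministic $m\in\cZ$, let $\cA(m)$ be the set of pairs
\[
c=\E\Big(\int_0^1f(t,X^m_t,m_t,u_t)\,dt+h(X^m_1,m_1)\Big),\qquad z_t=\E\phi(X^m_t),
\]
obtained from all controls. It is convex, since one can choose between two controls
by tossing a coin at time $0$.

\begin{lemma}\label{unfreeze}
For $c\in\R$ and $m\in\cZ$, $\dist((c,m),\cA)\le C\dist((c,m),\cA(m))$.
\end{lemma}

\begin{proof}
Let $u$ produce $(c',z')\in\cA(m)$, and let $X$ solve \eqref{mkv} with the same
control. Since $|z^u_t-m_t|\le K\|X_t-X^m_t\|_2+|z'_t-m_t|$, Gronwall's inequality
gives $\sup_t\|X_t-X^m_t\|_2\le C\|z'-m\|$. Hence
$|\cJ(u)-c'|+\|z^u-z'\|\le C\|z'-m\|$, and the triangle inequality concludes.
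\end{proof}

A \emph{parameter} is a triple $\theta=(m,\lambda_0,\lambda)\in\cZ\times\R\times\cZ$
with $|\lambda_0|,\|\lambda\|\le1$. The \emph{$\theta$-cost} of a control is
$\int_0^1\ell^\theta(s,X^m_s,u_s)\,ds+\lambda_0h(X^m_1,m_1)$, where
\[
\ell^\theta(s,x,u)=\lambda_0f(s,x,m_s,u)
+\Gamma^\lambda\big(s,x,a(s,x,m_s,u),b(s,x,m_s,u)\big).
\]
If the control produces $(c,z)\in\cA(m)$, then \eqref{ito} and Fubini's theorem give
\begin{equation}\label{lagr}
\E[\theta\text{-cost}]=\lambda_0c+\langle\lambda,z-z^0\rangle+O(1/N).
\end{equation}
We measure the distance of parameters by
$\mathfrak d(\theta,\theta')=\|m-m'\|+|\lambda_0-\lambda_0'|+\|\lambda-\lambda'\|_*$.

\subsection{Bellman processes}

Suppose that the fixed control is a \emph{step control}. This means that there are a
grid $0=t_0<\dots<t_n=1$ and a finite set $U_0\subset U$ such that, on
$[t_k,t_{k+1})$, each $u^i$ equals an $\mathcal F_{t_k}$-measurable $u^i_k\in U_0$.
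No constant below depends on the grid or on $U_0$.

\begin{lemma}\label{bell}
For each parameter $\theta$ there are a bounded Lipschitz function $v^\theta$ on $H$
and c\`adl\`ag adapted processes
\[
Y^{\theta,i}_t=v^\theta(\xi^i)+M^{\theta,i}_t+R^{\theta,i}_t,\qquad
Y^{\theta,i}_{0-}=v^\theta(\xi^i),
\]
with the following properties.
\begin{itemize}
\item[\rm(a)] $M^{\theta,i}$ is a stochastic integral with respect to $W^i$. The
regret $R^{\theta,i}$ is a sum of nonnegative jumps at $t_0,\dots,t_{n-1}$. All these
objects vanish if $(\lambda_0,\lambda)=0$.
\item[\rm(b)] $Y^{\theta,i}_1$ is the $\theta$-cost of $u^i$, and
$\int v^\theta d\mu_0$ is the expected $\theta$-cost of some control.
\item[\rm(c)] $\sup|v^\theta-v^{\theta'}|\le C\mathfrak d(\theta,\theta')$, and a.s.
\[
\sup_t|Y^{\theta,i}_t-Y^{\theta',i}_t|
\le C\Big(\mathfrak d(\theta,\theta')+\sup_t|X^{i,m}_t-X^{i,m'}_t|\Big).
\]
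\end{itemize}
\end{lemma}

\begin{proof}
Let $X^{t,x,u}$ solve \eqref{frozen} from $(t,x)$ with the constant control $u$. Put
$v_n=\lambda_0h(\cdot,m_1)$. For $t\in[t_k,t_{k+1}]$ define recursively
\[
w_k(t,x,u)=\E\Big(\int_t^{t_{k+1}}\ell^\theta(s,X^{t,x,u}_s,u)\,ds
+v_{k+1}(X^{t,x,u}_{t_{k+1}})\Big),\qquad
v_k(x)=\min_{u\in U_0}w_k(t_k,x,u).
\]
By backward induction, $w_k(t,x,u)$ is the least expected $\theta$-cost from $(t,x)$
among the step controls that equal $u$ until $t_{k+1}$. A minimizing feedback attains
it. This class of controls does not depend on $\theta$. So by \eqref{stab2}, $w_k$ and
$v_k$ change by at most $C(|x-x'|+\mathfrak d(\theta,\theta'))$ when $(x,\theta)$ is
replaced by $(x',\theta')$.

Set $v^\theta=v_0$. For $t\in[t_k,t_{k+1})$, and also for $t=1$ if $k=n-1$, set
\[
Y^{\theta,i}_t=\int_0^t\ell^\theta(s,X^{i,m}_s,u^i_s)\,ds+w_k(t,X^{i,m}_t,u^i_k).
\]
By the Markov property, this is the conditional expectation given $\mathcal F_t$ of
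$\int_0^{t_{k+1}}\ell^\theta ds+v_{k+1}(X^{i,m}_{t_{k+1}})$. That variable is
measurable with respect to $\mathcal F_{t_k}$ and the increments of $W^i$ after $t_k$.
Martingale representation in the filtration which these generate shows that, on this
interval, $Y^{\theta,i}$ has a version that evolves as a stochastic integral against
$W^i$. Its jump at $t_k$ is
$w_k(t_k,X^{i,m}_{t_k},u^i_k)-v_k(X^{i,m}_{t_k})\ge0$. This proves (a) and (b). Part
(c) follows from the estimate for $w_k$, the Lipschitz bounds for $\ell^\theta$ and
the definition of $\|\cdot\|_*$.
\end{proof}

Put
\[
\bar M^\theta=\frac1N\sum_i\Big(v^\theta(\xi^i)-\int v^\theta d\mu_0+M^{\theta,i}_1\Big),
\qquad \bar R^\theta=\frac1N\sum_iR^{\theta,i}_1\ge0,
\]
so that
\begin{equation}\label{split}
\sigma(\theta):=\frac1N\sum_iY^{\theta,i}_1-\int v^\theta d\mu_0=\bar M^\theta+\bar R^\theta .
\end{equation}

\begin{proposition}\label{link}
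Let $0<\kappa\le1$ and $\delta>0$, and let $\theta,\theta'$ be parameters with
$\sup|v^\theta-v^{\theta'}|\le\delta$. Outside an event of probability at most
$5e^{-N\kappa^2}$, the inequality
$\max_i\sup_t|Y^{\theta,i}_t-Y^{\theta',i}_t|\le\delta$ implies
\[
|\bar M^\theta-\bar M^{\theta'}|\le8\kappa\delta+2\kappa(\bar R^\theta+\bar R^{\theta'}).
\]
\end{proposition}

\begin{proof}
Write $D^i=Y^{\theta,i}-Y^{\theta',i}$, $L^i=M^{\theta,i}-M^{\theta',i}$ and
$R=\bar R^\theta+\bar R^{\theta'}$. Put $L=\sum_iL^i$ and
$L'=\sum_i\int D^i_{s-}dL^i_s$. The $L^i$ are continuous and mutually orthogonal, so
$Q:=\langle L\rangle_1=\sum_i\langle L^i\rangle_1$.

For $\eta>0$, a continuous local martingale $Z$ with $Z_0=0$ satisfies
$Z_1\le\frac\eta2\langle Z\rangle_1+N\kappa^2/\eta$ outside an event of probability
$e^{-N\kappa^2}$. Apply this to $-L'$ with $\eta=1/(2\delta^2)$, and to $\pm L$ with
$\eta=\kappa/\delta$.

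Suppose that all $|D^i|\le\delta$. Then $\langle L'\rangle_1\le\delta^2Q$, so
$-L'_1\le Q/4+2N\delta^2$. The jumps of the processes $(D^i)^2$ have total size at
most $2\delta NR$. It\^o's formula for $\sum_i(D^i)^2$ gives
$Q\le N\delta^2+2\delta NR-2L'_1$, and therefore
\[
Q\le N(10\delta^2+4\delta R).
\]
It follows that $|L_1|/N\le6\kappa\delta+2\kappa R$. By Hoeffding's inequality, the
initial states contribute at most $2\kappa\delta$, outside an event of probability
$2e^{-2N\kappa^2}$.
\end{proof}

\section{Proof of the Convergence Rate}

We prove Theorem \ref{T1}. Every control is a limit in $dt\otimes\P$-measure of step
controls \cite[Section 3.2]{Kr}. By continuity in $u$, dominated convergence and
Gronwall's inequality, $(\cJ^N,z^N)$ then converges in probability. So it suffices to
prove \eqref{shadow} for step controls and large $N$.

\medskip\noindent
{\bf Step 1: a good event.} Let $\e<1/4$ and $p=3/\e$. Let $J$ be the largest integer
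with $\tau_J\ge N^{-(1-4\e)/(1+\alpha)}$, and put
\[
\delta_j=N^{2\e}\tau_j,\qquad \kappa_j=N^{\e-1/2}\tau_j^{-(1+\alpha)/2}.
\]
Since $\alpha\ge1$, we have $\tau_J\ge N^{-1/2}$, and $\kappa_j\delta_j$ is
nondecreasing in $j$. Hence
\begin{equation}\label{par}
\kappa_j\le N^{-\e},\qquad\kappa_j\delta_j\le N^{-\e}\delta_J\quad(j\le J),
\qquad\delta_J\le2N^{-\frac1{1+\alpha}+4\e}.
\end{equation}

Let $\Theta_0=\{(z^0,0,0)\}$ and
$\Theta_j=\cM_j\times(\tau_j\mathbb Z\cap[-1,1])\times\cN_j$. Then
$\log|\Theta_j|\lesssim\tau_j^{-1-\alpha}$, whereas
$N\kappa_j^2=N^{2\e}\tau_j^{-1-\alpha}$. By a union bound, with probability at least
$1-1/N$ the implication of Proposition \ref{link} holds with $(\kappa_j,\delta_j)$,
for all $1\le j\le J$ and all pairs in $\Theta_{j-1}\times\Theta_j$ to which it
applies.

By Proposition \ref{primal}, \eqref{stab}, \eqref{comp} and Markov's inequality, with
probability at least $1-1/N$ we also have, for all $i\le N$ and $j\le J$,
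\begin{equation}\label{good}
\|m^j-z^N\|+\sup_t|X^{i,m^j}_t-X^i_t|\le N^\e\tau_j,\qquad
\|z^N-z^0-\bar G\|\le N^\e\tau_J .
\end{equation}
Fix $\omega$ in both events, outside the finitely many null sets in Proposition
\ref{primal} and Lemma \ref{bell}. Steps 2 and 3 are deterministic.

\medskip\noindent
{\bf Step 2: separation.} Let $m=m^J(\omega)$ and $\rho=\dist((\cJ^N,m),\cA(m))$. We
claim that $\rho\le2\delta_J$, and may assume $\rho>0$. Since $\cA(m)$ is convex,
there is a unit vector $(\lambda_0,\lambda)\in\R\times\cZ$ such that
\begin{equation}\label{sep}
\lambda_0c+\langle\lambda,z\rangle\ge\lambda_0\cJ^N+\langle\lambda,m\rangle+\rho
\qquad\text{for all }(c,z)\in\cA(m).
\end{equation}
Choose $\theta_j=(m^j(\omega),\lambda^j_0,\lambda^j)\in\Theta_j$ with
$|\lambda_0^j-\lambda_0|+\|\lambda^j-\lambda\|_*\le C\tau_j$.

Replacing $(\lambda^J_0,\lambda^J)$ by $(\lambda_0,\lambda)$ changes any
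$\theta_J$-cost by at most $C\tau_J$. So Lemma \ref{bell}(b), \eqref{lagr} and
\eqref{sep} give
\[
\int v^{\theta_J}d\mu_0\ge\lambda_0\cJ^N+\langle\lambda,m-z^0\rangle+\rho-C\tau_J .
\]
Make the same replacement in the realized costs $Y^{\theta_J,i}_1$, and also replace
$(X^{i,m},m)$ by $(X^i,z^N)$. By \eqref{good},
\[
\frac1N\sum_iY^{\theta_J,i}_1
\le\lambda_0\cJ^N+\langle\lambda,\bar G\rangle+CN^\e\tau_J
\le\lambda_0\cJ^N+\langle\lambda,m-z^0\rangle+CN^\e\tau_J .
\]
Subtracting, we get for large $N$
\begin{equation}\label{top}
\sigma(\theta_J)\le\delta_J-\rho .
\end{equation}

\medskip\noindent
{\bf Step 3: chaining.} By Lemma \ref{bell}(c) and \eqref{good}, for
$1\le j\le k\le J$,
\[
\sup|v^{\theta_{j-1}}-v^{\theta_k}|\le\delta_j,\qquad
\max_i\sup_t|Y^{\theta_{j-1},i}_t-Y^{\theta_k,i}_t|\le\delta_j .
\]
Taking $k=J$ and using \eqref{top}, we obtain $\sigma(\theta_j)\le3\delta_j$ for
$0\le j\le J$. Put $M^*=\max_j|\bar M^{\theta_j}|$. By \eqref{split}, the regrets
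along the chain satisfy
\[
\bar R^{\theta_j}\le3\delta_j+M^*.
\]
Since $\bar M^{\theta_0}=0$, Proposition \ref{link} and \eqref{par} give
\[
M^*\le\sum_{j=1}^J\big(8\kappa_j\delta_j+2\kappa_j(9\delta_j+2M^*)\big)
\le JN^{-\e}(26\delta_J+4M^*).
\]
As $J\le\log_2N$, this implies $M^*\le\delta_J$ for large $N$. Then
$\sigma(\theta_J)\ge\bar M^{\theta_J}\ge-\delta_J$, and \eqref{top} yields
$\rho\le2\delta_J$. By Lemma \ref{unfreeze} and \eqref{good},
$\dist((\cJ^N,z^N),\cA)\le C\delta_J$. This is \eqref{shadow} with $4\e$ in place of
$\e$.

\medskip\noindent
{\bf Step 4: the values.} The costs are bounded and
$\cJ^N\ge V-\dist((\cJ^N,z^N),\cA)$. So \eqref{shadow} gives the upper bound in
\eqref{rate}.

For the lower bound, take a control $u$ of Problem (S) and independent copies
$(\xi^i,W^i,u^i,\tilde X^i)$ of $(\xi,W,u,X)$. Since $E$ is a Hilbert space,
$\|N^{-1}\sum_i\phi(\tilde X^i_t)-z^u_t\|_2\le CN^{-1/2}$. Use the controls $u^i$ in
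\eqref{part}. Gronwall's inequality gives $\|X^i_t-\tilde X^i_t\|_2\le CN^{-1/2}$, and
hence $V^N\le\cJ(u)+CN^{-1/2}$. \qed

\section{Optimality of the Exponent}

We prove Theorem \ref{T2}. Since $\sum_ne^{-2\nu_nt}\le Ct^{-d/2}$, part (i) is
Theorem \ref{T1} with $\alpha=\max\{1,d/2\}$.

For part (ii) with $d\le2$, let $a,b,f$ vanish, let $\xi=\pm e_1$ with equal
probabilities, and let $h(x,z)=-\min\{|z|,1\}$. Then $V=0$, and $V^N\le-cN^{-1/2}$ by
Khintchine's inequality.

Now let $d>2$ and fix an integer $k\ge1$, on which constants may depend. We take
$b=0$, $h=0$ and $\phi(x)=x$, and build a sequence of separate experiments. In each of
them, a particle has a random address and a random sign. It pays unless it can certify
that the mean field broadcasts this sign at this address.

\subsection{Construction of the data}

For every $n$ there is a map $\Psi_n:\{\pm1\}^n\to\{\pm1\}^{8n}$ such that the images
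of distinct words differ in at least a quarter of the positions. Indeed, by
Hoeffding's inequality a Hamming ball of radius $2n$ contains at most a fraction
$e^{-n}$ of $\{\pm1\}^{8n}$, so the images can be chosen greedily. This is the
Gilbert--Varshamov argument.

Fix an integer $D>2^{d/2}$, and let $n$ run through the sufficiently large powers of
$D$. Put
\[
t_n=n^{-2/d},\qquad\gamma=\frac{t_n}{2(8n)^k},\qquad L=\lceil n^{kd/2+1}\rceil,
\qquad M_n=n^kL,\qquad\eta=c_0\gamma ,
\]
where $c_0>0$ is a small constant chosen below.

\medskip\noindent
{\it Time.} Experiment $n$ takes place on $[t_n,2t_n)\subset[0,T]$, and these
intervals are disjoint. Divide the interval into slots of length $2\gamma$, indexed in
lexicographic order by $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,8n\}^k$.

\medskip\noindent
{\it Modes.} Let $H_0$ be spanned by the first $(k+1)n$ eigenvectors of odd index that
are not used for smaller $n$. Let $H_1$ be spanned by the first $8L$ unused
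eigenvectors of even index. As $n$ grows geometrically, these indices are at most $Cn$
and $CL$ respectively. Therefore
\begin{equation}\label{modes}
\|e^{-tA}|_{H_0}\|\le C\quad(t\le2t_n),\qquad\|A|_{H_1}\|\le C/\gamma .
\end{equation}
At time $t$ we use the coordinates $\hat x=e^{-tA}\Pi_{H_0}x$, where $\Pi$ denotes
orthogonal projection. Split them into blocks $0,\dots,k$ of length $n$. A block
\emph{stores} the word $r\in\{\pm1\}^n$ if it equals $\eta r/\sqrt n$. A word
$c\in\{\pm1\}^L$ is represented in $H_1$ by $\zeta(c)=\eta\Psi_L(c)/\sqrt{8L}$. The
points $\zeta(c)$ have norm $\eta$ and mutual distances at least $\eta$.

\medskip\noindent
{\it Initial law.} A \emph{type} consists of an address
$y=(y_1,\dots,y_k,l)\in\{1,\dots,n\}^k\times\{1,\dots,L\}$ and a sign $s$. Since
$2M_n\le2^n$, we can identify the types with distinct words of length $n$. Initially
block $0$ stores a uniformly distributed type, independently for different $n$. All
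other coordinates of $\xi$ vanish. Thus $\xi$ is bounded.

\medskip\noindent
{\it Dynamics.} For $1\le j\le k$, block $j$ is \emph{open} in the first half of each
slot with $i_j=\dots=i_k=1$. During experiment $n$, let $a(t,u)$ be the projection of
$u$ onto the sum of $H_1$ and the open blocks. Outside the experiments let $a=0$. A
block of $\hat X$ is constant while it is not open.

\medskip\noindent
{\it Cost.} Let $\mathcal K_{\mathbf i}\subset H_0\times H_1$ be the set of pairs
$(\hat x,\zeta(c))$ in which the blocks of $\hat x$ store a type $(y,s)$ and words
$r_1,\dots,r_k$ with
\begin{equation}\label{check}
r_1(y_1)=s,\qquad\Psi_n(r_j)(i_j)=r_{j+1}(y_{j+1})\quad(1\le j<k),
\qquad\Psi_n(r_k)(i_k)=c(l).
\end{equation}
In the second half of slot $\mathbf i$ put
\[
f(t,x,z)=\min\Big\{\frac\eta{2\sqrt n},\
\dist\big((\hat x,\Pi_{H_1}z),\mathcal K_{\mathbf i}\big)\Big\},
\]
and put $f=0$ at all other times. By \eqref{modes}, the data satisfy (A2). The cost of
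one trajectory in experiment $n$ is at most
\[
B_n=\frac{t_n\eta}{4\sqrt n}\asymp n^{-k-4/d-1/2}.
\]

\subsection{Comparison of the two problems}

\begin{lemma}\label{sound}
In Problem {\rm(S)}, the expected cost of experiment $n$ is at least $4^{-k}B_n/2$ for
every control.
\end{lemma}

\begin{proof}
The mean field $z$ is deterministic. Consider two trajectories with the same address
and opposite signs. Read words $r_j$ and $r'_j$ from the signs of the coordinates of
their blocks, counting $0$ as positive. In the second half of slot $\mathbf i$, these
words depend only on $(i_1,\dots,i_{j-1})$.

Suppose that $f<\eta/(2\sqrt n)$ for one trajectory at such a time $t$. Then its words
satisfy \eqref{check}, where $c$ is the unique word with
$|\Pi_{H_1}z_t-\zeta(c)|<\eta/2$. Call a slot \emph{bad} if there is no $c$ for which
both trajectories satisfy \eqref{check}. At each time in the second half of a bad
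slot, at least one of them pays $\eta/(2\sqrt n)$.

We claim that if $r_j\ne r_j'$ for a prefix $(i_1,\dots,i_{j-1})$, then at least a
fraction $4^{-(k-j+1)}$ of the slots with this prefix is bad. For at least a quarter
of the values of $i_j$ we have $\Psi_n(r_j)(i_j)\ne\Psi_n(r'_j)(i_j)$. If $j=k$, these
slots are bad. If $j<k$, fix such an $i_j$. If the equation linking $r_j$ to $r_{j+1}$
fails for one trajectory, all slots with prefix $(i_1,\dots,i_j)$ are bad. Otherwise
$r_{j+1}\ne r'_{j+1}$ for this prefix. The claim follows by backward induction.

Since the signs are opposite, either the first equation in \eqref{check} fails for one
trajectory, or $r_1\ne r'_1$. In both cases at least a fraction $4^{-k}$ of all slots
is bad, so the two costs add up to at least $4^{-k}B_n$. Integrate against the
conditional laws of the trajectory given $(y,1)$ and given $(y,-1)$, and average over
$y$.
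\end{proof}

\begin{lemma}\label{complete}
If $c_0$ is small, there are controls on $[t_n,2t_n)$, depending only on
$\xi^1,\dots,\xi^N$, for which the expected cost of experiment $n$ in Problem
{\rm(S$_N$)} is at most $B_nN/M_n$.
\end{lemma}

\begin{proof}
Choose a sign $w_0(y)$ for each address, equal to the sign of the particle whenever
exactly one particle has this address. Encode one variable at a time:
\[
w_j(i_1,\dots,i_{j-1},\cdot,y_{j+1},\dots,y_k,l)
=\Psi_n\big(w_{j-1}(i_1,\dots,i_{j-1},\cdot,y_{j+1},\dots,y_k,l)\big).
\]
In the second half of slot $\mathbf i$, hold the $H_1$-component of every particle at
$\zeta(w_k(\mathbf i,\cdot))$. Let block $j$ of a particle with address $y$ store
\[
r_j=w_{j-1}(i_1,\dots,i_{j-1},\cdot,y_{j+1},\dots,y_k,l).
\]
In the first halves of the slots, interpolate $\hat X$ and $\Pi_{H_1}X$ linearly. A
block then moves only while it is open. By \eqref{modes}, the required controls have
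norm at most $C\eta/\gamma=Cc_0\le1$.

The last two relations in \eqref{check} hold by construction, and the first reads
$w_0(y)=s$. So a particle pays nothing unless it shares its address with another one,
which has probability at most $N/M_n$.
\end{proof}

Given a large $N$, take the smallest $n$ in our sequence with $M_n\ge4^{k+1}N$. Then
$N\asymp n^{k(1+d/2)+1}$. Let $V'$ and $V'^N$ be the values when the cost of
experiment $n$ is deleted. Controls on $[t_n,2t_n)$ affect only experiment $n$, and no
other controls affect it. So Lemmas \ref{sound} and \ref{complete} give
\[
V\ge V'+\tfrac12\,4^{-k}B_n,\qquad V^N\le V'^N+\tfrac14\,4^{-k}B_n .
\]
By \eqref{rate}, $V'^N\le V'+CN^{-1/2}$ with $C$ independent of $n$. Hence
\[
V-V^N\ge cN^{-\beta(k)}-CN^{-1/2},\qquad\beta(k)=\frac{k+4/d+1/2}{k(1+d/2)+1}.
\]
As $k\to\infty$, $\beta(k)\to2/(d+2)<1/2$. Choosing $k$ with
$\beta(k)<\min\{\frac12,\beta_d+\e\}$ completes the proof. \qed

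\section{Compactness of the Semigroup}

\subsection{Proof of Theorem \ref{T3}(i)}

We approximate both problems, uniformly in $N$ and in the control, by problems covered
by Theorem \ref{T1}.

\medskip\noindent
{\bf Step 1.} There are finite-rank orthogonal projections $\Pi_n$ and operators $A_n$
on $\Pi_nH$ such that $S_n(t)=e^{tA_n}\Pi_n$ is bounded uniformly in $n$ and $t\le T$,
and
\[
\epsilon_n(t):=\|S_n(t)-S(t)\|\to0\qquad(0<t\le T).
\]
To prove this we may shift $A$ by a multiple of the identity, so that $S$ is bounded on
$[0,\infty)$. A compact semigroup is norm continuous on $(0,\infty)$ and its generator
has compact resolvent \cite[Section 2.3]{Pa}. Put $F_n=n^2(n-A)^{-1}$. Expanding the
exponential gives $e^{t(F_n-n)}=\E\,S(\sigma)$, where $\sigma$ is the sum of a
Poisson$(nt)$ number of independent exponential variables of mean $1/n$. This sum has
mean $t$ and variance $2t/n$. So $e^{t(F_n-n)}$ is uniformly bounded, and it tends to
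$S(t)$ in norm for $t>0$.

As $F_n$ is compact, we can choose $\Pi_n$ so that $e^{t(\Pi_nF_n\Pi_n-n)}$ is within
$1/n$ of $e^{t(F_n-n)}$ on $[0,T]$. The former operator equals
$e^{tA_n}\Pi_n+e^{-nt}(I-\Pi_n)$, where $A_n=\Pi_n(F_n-n)|_{\Pi_nH}$. This proves the
assertion.

\medskip\noindent
{\bf Step 2.} Replace $S$ by $S_n$ in the mild equations. This gives problems on
$\Pi_nH$ with coefficients $\Pi_na,\Pi_nb,f,h$ and initial states $\Pi_n\xi^i$. Any
filtered space for these problems can be enlarged at time $0$ so as to carry the full
initial states. By (A1) and Gronwall's inequality, the expected cost of each control
changes by at most
\[
C\Big(\epsilon_n(T)^2+\int_0^T\epsilon_n(t)^2\,dt\Big)^{1/2},
\]
in both problems and uniformly in $N$. This tends to $0$. So we may assume
$\dim H<\infty$, and then (A3) holds.

\medskip\noindent
{\bf Step 3.} Given $\eta>0$, choose points $x_0=0,x_1,\dots,x_r$ and a smooth
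partition of unity $\phi=(\phi_0,\dots,\phi_r)$ such that $\phi_0=0$ on
$\{|x|\le1/\eta\}$ and $\phi_j$ is supported in $\{|x-x_j|\le\eta\}$ for $j\ge1$. For
$z\in\R^{r+1}$, let $p(z)$ be its projection onto the probability simplex, and put
$\mu^z=\sum_jp_j(z)\delta_{x_j}$. Evaluating the coefficients at $\mu^z$ gives data
satisfying (A2). If $z=\int\phi\,d\mu$, then
\[
\mathcal W_1(\mu,\mu^z)\le\eta\Big(1+\int|x|^2d\mu\Big).
\]
Gronwall's inequality, with the Lipschitz constants of the original data, shows that
all expected costs change by at most $C\eta$, with $C$ independent of $N$ and $\eta$.
Theorem \ref{T1} now gives $\limsup_N|V-V^N|\le C\eta$. \qed

\subsection{Proof of Theorem \ref{T3}(ii)}

If $S(t)$ is not compact, then neither is $S(t')$ for $t'\le t$. Choose $\tau\le T/3$
such that $S(3\tau)$ is not compact. By the spectral theorem for $S(3\tau)^*S(3\tau)$,
this operator is bounded below on a closed subspace $H'$ of infinite dimension. So
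there is a bounded operator $Q$ with $QS(3\tau)=I$ on $H'$.

Choose an orthonormal family in $H'$ consisting of $e_0$, vectors $e_j$ for $j\ge1$,
and vectors $e'_c$ indexed by the finite sequences $c$ of signs. Let $\Pi$ and $\Pi'$
project onto the closed spans of $(e_j)_{j\ge1}$ and of $(e'_c)$.

Let $U$ be the unit ball of $H$, $\xi=0$ and $t_0=T-3\tau$. On the three successive
thirds of $[t_0,T]$ put, respectively,
\[
a=\tau^{-1}S(t-t_0)\Pi u,\qquad
b=\tau^{-1/2}\langle\tilde e_1,\cdot\rangle S(t-t_0)e_0,\qquad
a=\tau^{-1}S(t-t_0)\Pi'u,
\]
and let $a$ and $b$ vanish otherwise. Then
\[
QX_T=\Pi\bar u_1+\chi e_0+\Pi'\bar u_3 .
\]
Here $\bar u_1$ and $\bar u_3$ are the averages of the control over the first and last
thirds, and $\chi$ is a standard normal variable independent of $\bar u_1$.

Take a smooth $\psi$ supported in $[-\frac14,\frac14]$ with $\psi(0)=1$, and put
\[
h(x,z)=-\sin\langle Qx,e_0\rangle\sum_c\ \sum_{j\le\operatorname{length}(c)}
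c_j\,\psi(|\Pi Qx-e_j|^2)\,\psi(|\Pi'Qz-e'_c|^2).
\]
The supports of the summands are uniformly separated, so $h$ and all its derivatives
are bounded.

In Problem (S), $z_T$ is deterministic and $\E\sin\chi=0$, so every control has cost
$0$. In Problem (S$_N$), let particle $i$ use the control $e_i$ in the first third. In
the last third let all particles use $e'_c$, where
$c=(\operatorname{sign}\sin\chi^i)_{i\le N}$. Then $\cJ^N=-N^{-1}\sum_i|\sin\chi^i|$,
and so $V^N\le-\E|\sin\chi|$ for every $N$. \qed

\section{Example}

Let $\mathcal O\subset\R^d$ be a bounded domain and $H=E=L^2(\mathcal O)$. Let $U$ be
any nonempty subset of $L^2(\mathcal O)$. Consider, with Dirichlet boundary conditions,
\[
dy=\big(\Delta y+\tilde a(y,z,u)\big)dt+\tilde b(y,z,u)\sum_ng_n\,d\beta_n,
\qquad z_t=\E\phi(y_t),
\]
and the cost
\[
\E\Big(\int_0^T\!\!\int_{\mathcal O}\tilde f(y,z,u)\,dx\,dt
+\int_{\mathcal O}\tilde h(y_T,z_T)\,dx\Big).
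\]
The $\beta_n$ are independent Brownian motions, $\sum_n\|g_n\|_\infty^2<\infty$, and
the initial state has all moments. The functions
$\tilde a,\tilde b,\tilde f,\tilde h$ are bounded and Lipschitz, and act pointwise. For
the interaction we may take $\phi(y)=y$. We may also take a firing rate
\[
\phi(y)=\Sigma\Big(\int_{\mathcal O}k(\cdot,x')y(x')\,dx'\Big),
\]
with $\Sigma\in C_b^3(\R)$ and a bounded measurable kernel $k$.

Assumption (A2) holds, and Weyl's law gives $\nu_n\asymp n^{2/d}$. By Theorem
\ref{T2}(i), $|V-V^N|$ is $O(N^{-1/2+\e})$ for $d=1,2$ and $O(N^{-2/5+\e})$ for $d=3$.
The running cost constructed in Section 6 is nonlocal in space, so we do not claim that
$2/5$ is optimal among pointwise coefficients.

\end{document}
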